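\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Pathwise Proof of the Cube Root Limit\\ in Uniform Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random variable with distribution function $F_0$ on $[0,1]$ is observed with additive standard uniform noise. Groeneboom and Jongbloed obtain the pointwise limit distribution of the nonparametric maximum likelihood estimator of $F_0$ by quoting the limit theorem for current status data. We give a short proof that does not assume that theorem. The centered cumulative sums of the data are written exactly as the values of one Brownian motion at successive exit times. On the cube root scale these times are close to their conditional means, uniformly over the entire sample, and the rest is an argument about a single Brownian path. Neither a functional central limit theorem nor a preliminary rate bound is needed, and $F_0$ only has to have a positive derivative at the point considered.
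\end{abstract}

\section{Introduction}
Let $U$ be a nonnegative random variable with unknown distribution function $F_0$, and let $V$ be uniform on $(0,1)$ and independent of $U$. In uniform deconvolution the data are $n$ independent copies $S_1,\dots,S_n$ of
\[
S=U+V .
\]
Their density is $s\mapsto F_0(s)-F_0(s-1)$, so a nonparametric maximum likelihood estimator (MLE) is a distribution function $\hat F_n$ that maximizes
\begin{equation}\label{lik}
\prod_{i=1}^n\{F(S_i)-F(S_i-1)\}.
\end{equation}
For the case $F_0(1)=1$, Theorem 2.1 of Groeneboom and Jongbloed \cite{GJ25} says that $n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}$ converges in distribution to a multiple of
\begin{equation}\label{Z}
Z=\argmin_{t\in\R}\{W(t)+t^2\},
\end{equation}
with $W$ a standard two-sided Brownian motion, $W(0)=0$. They transform the sample into current status data and then apply Theorem 3.7 of \cite{GJ14}, which goes back to \cite{GW92}. All the asymptotic work lies in that theorem. Our purpose is to do this work by a simpler method.

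The usual proofs start by identifying the MLE with an isotonic regression, and then have two separate probabilistic parts. One is the weak convergence of a local cumulative sum process on compact intervals. The other is a bound showing that observations outside such an interval are unlikely to matter. In Section 3.8 of \cite{GJ14} these parts are Rebolledo's martingale central limit theorem and a tightness lemma (Theorem 3.6 and Lemma 3.5 there). In Section 3.2 of \cite{VW96} they are a central limit theorem and a rate theorem for empirical processes, joined by an argmax theorem as in \cite{KP90}. The approach of \cite{Br70} and \cite{Wr81}, recently extended in \cite{MSK}, first compares the estimator with one computed from local data only. Closer to ours are the arguments in \cite{Du07} and \cite{HK}, which couple the data with a Gaussian process. They aim at finer results, use approximations of Koml\'os--Major--Tusn\'ady type, and also contain a separate localization estimate. A survey is given in \cite{DL18}.

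In Section \ref{sec:cs} we pass to current status data, state the theorem, and derive the switch relation of \cite{Gr85} directly from the likelihood. In Section \ref{sec:embed} we replace both probabilistic parts by one construction, the two-point case of Skorokhod's embedding \cite{Sk65}. The reason it suffices is a count of variances. With $h=n^{-1/3}$, each observation takes a Brownian time with variance $O(h^4)$. The variance accumulated over \emph{all} $n$ observations is therefore $O(nh^4)=O(h)$, which tends to zero. Nearby and distant observations are thus covered by the same use of Kolmogorov's inequality. In Section \ref{sec:limit} we finish the proof with the Brownian path held fixed.

The embedding is a classical route to Donsker's theorem, see Chapter 13 of \cite{Bre68}, and it was applied to responses ordered by a covariate in \cite{Bh74}. What we add is to keep it as an exact identity over the whole sample, so that the weak convergence step and the localization estimate both drop out. We are not aware of an earlier proof along these lines. The few facts on Brownian motion that we use are collected in the appendix.

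\section{Uniform deconvolution and current status data}\label{sec:cs}
From now on $F_0$ is concentrated on $[0,1]$. This section reduces the problem to locating the minimum of a random walk.

\subsection{The model and the limit theorem}
Following \cite{GJ25} and Exercise 2, p.~61, of \cite{GW92}, let $Y$ be the fractional part of $S$ and let $\Delta=1_{\{S<1\}}$. Given $U$, the variable $Y$ is a uniform variable shifted modulo one. Hence $Y$ is uniform on $[0,1)$ and independent of $U$. If $S<1$ then $Y=U+V>U$, and otherwise $Y=U+V-1<U$. So
\[
\Delta=1_{\{U\le Y\}},
\]
which means that $(Y,\Delta)$ is a current status observation of $U$.

Fix $t_0\in(0,1)$. We order $Y_1,\dots,Y_n$, which are almost surely distinct, and number them from $t_0$:
\[
y_{-l+1}<\dots<y_0\le t_0<y_1<\dots<y_r,\qquad l+r=n .
\]
Let $\delta_k$ be the indicator belonging to $y_k$. Given the $Y_i$, the $\delta_k$ are independent Bernoulli variables with nondecreasing success probabilities $p_k=F_0(y_k)$.

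The $i$th factor of (\ref{lik}) is at most $F(Y_i)$ if $\Delta_i=1$, and at most $1-F(Y_i)$ if $\Delta_i=0$. Equality holds if $F$ is concentrated on $[0,1]$, and such an $F$ can take any nondecreasing values in $[0,1]$ at the $y_k$. It follows that an MLE exists, and that for every MLE the values $q_k=\hat F_n(y_k)$ maximize
\begin{equation}\label{L}
L(q)=\prod_{k}q_k^{\delta_k}(1-q_k)^{1-\delta_k}
\qquad\text{over}\qquad 0\le q_{-l+1}\le\dots\le q_r\le1 .
\end{equation}
This and monotonicity are the only properties of $\hat F_n$ that we use.

\begin{theorem}\label{main}
Let $F_0$ be a distribution function concentrated on $[0,1]$ that has a derivative $f_0(t_0)>0$ at $t_0\in(0,1)$. For any measurable choice of the MLE $\hat F_n$,
\[
\frac{n^{1/3}\{\hat F_n(t_0)-F_0(t_0)\}}{\bigl(4f_0(t_0)F_0(t_0)\{1-F_0(t_0)\}\bigr)^{1/3}}
\stackrel{d}{\longrightarrow}\argmin_{t\in\R}\{W(t)+t^2\}.
\]
\end{theorem}

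This contains Theorem 2.1 of \cite{GJ25}, where $F_0$ has support $[a,b]\subset(0,1)$ and a continuous positive derivative on $(a,b)$, and $t_0\in(a,b)$. We write
\[
h=n^{-1/3},\qquad p=F_0(t_0),\qquad f=f_0(t_0),\qquad \sigma^2=p(1-p).
\]
Note that $f>0$ forces $0<p<1$.

\subsection{The switch relation}
Fix $x\in\R$ and put $c=p+xh$. Define the walk $C_n(k)$, $-l\le k\le r$, by
\[
C_n(0)=0,\qquad C_n(k)-C_n(k-1)=\delta_k-c ,
\]
and let $k_n^-$ and $k_n^+$ be its smallest and largest minimizers.

\begin{lemma}\label{switch}
We have $\{k_n^->0\}\subset\{\hat F_n(t_0)\le c\}\subset\{k_n^+\ge0\}$.
\end{lemma}

\begin{proof}
Let $m\in\{-l,\dots,r\}$ be such that $q_i\le c$ for $i\le m$ and $q_i>c$ for $i>m$. By monotonicity of $\hat F_n$, the inequality $m>0$ implies $\hat F_n(t_0)\le c$, which in turn implies $m\ge0$. So it is enough to show that $m$ minimizes $C_n$.

For $|\epsilon|<1$, the map $q\mapsto q+\epsilon q(1-q)$ is increasing from $[0,1]$ onto itself, and it multiplies $q^\delta(1-q)^{1-\delta}$ by $1+\epsilon(\delta-q)$ for $\delta\in\{0,1\}$. If $k<m$, apply it to $q_{k+1},\dots,q_m$ with a small $\epsilon>0$. The vector stays nondecreasing, because $q_m<q_{m+1}$ or $m=r$. The maximum in (\ref{L}) is positive and cannot be exceeded, so letting $\epsilon\downarrow0$ gives the second inequality in
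\[
C_n(m)-C_n(k)=\sum_{k<i\le m}(\delta_i-c)\le\sum_{k<i\le m}(\delta_i-q_i)\le0 .
\]
If $k>m$, apply the map to $q_{m+1},\dots,q_k$ with a small $\epsilon<0$. In the same way,
\[
C_n(k)-C_n(m)=\sum_{m<i\le k}(\delta_i-c)\ge\sum_{m<i\le k}(\delta_i-q_i)\ge0 .\qedhere
\]
\end{proof}

\section{Embedding the sample in Brownian motion}\label{sec:embed}
By Lemma \ref{switch} we only need the distributions of $k_n^\pm$. We may therefore generate the $\delta_k$ in any way that gives them the right conditional law.

Take an infinite sequence $Y_1,Y_2,\dots$ of independent uniform variables and, independently, one two-sided Brownian motion $W$, to be used for all $n$. Given $Y_1,\dots,Y_n$, put $\tau_0=0$ and $B_k=\{-hp_k,\,h(1-p_k)\}$, and define, moving outward from zero,
\begin{align*}
\tau_k&=\inf\{s\ge\tau_{k-1}:W(s)-W(\tau_{k-1})\in B_k\},&&k=1,\dots,r,\\
\tau_{k-1}&=\sup\{s\le\tau_k:W(\tau_k)-W(s)\in B_k\},&&k=0,\dots,-l+1 .
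\end{align*}
The second line is the construction of the first, applied to the Brownian motion $-W(-s)$, $s\ge0$. By the strong Markov property, the pairs $\bigl(\tau_k-\tau_{k-1},\,W(\tau_k)-W(\tau_{k-1})\bigr)$ are conditionally independent. By (\ref{exit}), the second coordinate equals $h(1-p_k)$ with conditional probability $p_k$. So we can define the $\delta_k$ by
\[
h(\delta_k-p_k)=W(\tau_k)-W(\tau_{k-1}).
\]

Let $\pi_n$ be the nondecreasing step function with value $p_k$ on $((k-1)h^2,kh^2]$. For $t\in[-lh^2,rh^2]$ put
\[
A_n(t)=\int_0^t\pi_n(u)\{1-\pi_n(u)\}\,du,\qquad
D_n(t)=\int_0^t\Bigl\{\frac{\pi_n(u)-p}{h}-x\Bigr\}\,du .
\]
Then $|A_n(t)|\le|t|$, and $D_n$ is convex with $D_n(0)=0$. The increment of $D_n$ over the $k$th step is $h(p_k-c)$, so we have the exact representation
\begin{equation}\label{rep}
hC_n(k)=W(\tau_k)+D_n(kh^2),\qquad -l\le k\le r .
\end{equation}

The next lemma contains all the estimates that we need. It rests on Kolmogorov's inequality: if independent centered variables have total variance $v$, then the largest absolute value of their partial sums exceeds $a>0$ with probability at most $v/a^2$.

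\begin{lemma}\label{clock}
With the maxima taken over the whole sample,
\[
\varepsilon_n:=\max_k\bigl|\tau_k-A_n(kh^2)\bigr|+\max_k\Bigl|\frac{y_k-t_0}{h}-kh^2\Bigr|=O_p(n^{-1/6}).
\]
\end{lemma}

\begin{proof}
Condition on the $Y_i$. By (\ref{exit}), the independent increments $\tau_k-\tau_{k-1}$ have means $h^2p_k(1-p_k)$, which are the increments of $A_n$, and variances at most $Kh^4$. Kolmogorov's inequality, on each side of zero, gives
\[
\P\Bigl\{\max_k\bigl|\tau_k-A_n(kh^2)\bigr|>a\Bigr\}\le\frac{Knh^4}{a^2}=\frac{Kn^{-1/3}}{a^2}.
\]

The order statistics $Y_{(j)}$, with $Y_{(0)}=0$ and $Y_{(n+1)}=1$, are jointly distributed as $\Gamma_j/\Gamma_{n+1}$, where the $\Gamma_j$ are partial sums of independent standard exponential variables. The same inequality gives $\max_{j\le n+1}|\Gamma_j-j|=O_p(n^{1/2})$, so $Y_{(j)}=j/n+O_p(n^{-1/2})$ uniformly in $j$. Since $y_k=Y_{(l+k)}$ and $Y_{(l)}\le t_0<Y_{(l+1)}$, we get $y_k-t_0=kh^3+O_p(n^{-1/2})$ uniformly in $k$. Now divide by $h$.
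\end{proof}

\section{The asymptotic distribution}\label{sec:limit}
The limit of (\ref{rep}) will be
\[
X(t)=W(\sigma^2t)+D(t),\qquad D(t)=\tfrac12ft^2-xt .
\]
Substitute $t=x/f+\lambda s$, where $\lambda=(2\sigma/f)^{2/3}$, so that $\frac12f\lambda^2=\sigma\lambda^{1/2}$. Up to a term not depending on $s$, this turns $X$ into $\sigma\lambda^{1/2}\{\tilde W(s)+s^2\}$, with $\tilde W$ again a standard two-sided Brownian motion. Hence $X$ almost surely has a unique minimizer $\xi$, and
\begin{equation}\label{xi}
f\xi\stackrel{d}{=}x+\gamma Z,\qquad \gamma=f\lambda=(4f\sigma^2)^{1/3}.
\end{equation}

\begin{lemma}\label{path}
In the construction of Section \ref{sec:embed}, both $k_n^-h^2$ and $k_n^+h^2$ converge to $\xi$ in probability.
\end{lemma}

\begin{proof}
By Lemma \ref{clock}, every subsequence has a further subsequence along which $\varepsilon_n\to0$ almost surely. It suffices to prove almost sure convergence along the latter. So fix an outcome for which $\varepsilon_n\to0$, $l/n\to t_0$, the path $W$ is continuous and satisfies (\ref{growth}), and $\xi$ is unique. The rest of the argument is deterministic.

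The intervals $[-lh^2,rh^2]$ eventually contain any given bounded set. For fixed $u$ and $k=\lceil u/h^2\rceil$ we have $(y_k-t_0)/h\to u$, and therefore $\{\pi_n(u)-p\}/h\to fu$ by differentiability of $F_0$ at $t_0$. These functions of $u$ are monotone and their limit is continuous, so the convergence is locally uniform. Hence $A_n(t)\to\sigma^2t$ and $D_n(t)\to D(t)$ locally uniformly. By (\ref{rep}), $\varepsilon_n\to0$ and continuity of $W$, along any subsequence,
\begin{equation}\label{near}
j_nh^2\to t\in\R\quad\Longrightarrow\quad \tau_{j_n}\to\sigma^2t\quad\text{and}\quad hC_n(j_n)\to X(t).
\end{equation}

Choose $R>0$ with $D(\pm R)>R$. For large $n$ also $D_n(\pm R)>R$, and convexity gives $D_n(t)\ge|t|$ whenever $|t|\ge R$. Moreover $|\tau_k|\le|k|h^2+\varepsilon_n$ for every $k$. By (\ref{rep}) and (\ref{growth}), along any subsequence,
\begin{equation}\label{far}
|j_n|h^2\to\infty\quad\Longrightarrow\quad hC_n(j_n)\ge\{1-o(1)\}\,|j_n|h^2\to\infty .
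\end{equation}

Now let $k_n$ be any minimizer of $C_n$. Since $C_n(k_n)\le C_n(0)=0$, the sequence $k_nh^2$ is bounded, by (\ref{far}). Let $t^*$ be one of its limit points. For each $t\in\R$, applying (\ref{near}) to both sides of $hC_n(k_n)\le hC_n(\lceil t/h^2\rceil)$ gives $X(t^*)\le X(t)$. Thus $t^*=\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $H_n(x)=\P\{n^{1/3}(\hat F_n(t_0)-p)\le x\}$. By Lemma \ref{switch}, $H_n(x)$ lies between $\P\{k_n^-h^2>0\}$ and $\P\{k_n^+h^2\ge0\}$. Lemma \ref{path} then yields
\[
\P\{\xi>0\}\le\liminf_{n\to\infty}H_n(x)\le\limsup_{n\to\infty}H_n(x)\le\P\{\xi\ge0\}.
\]
By (\ref{xi}) and the symmetry of $Z$, the outer terms are $\P\{\gamma Z<x\}$ and $\P\{\gamma Z\le x\}$. So $H_n$ converges to the distribution function of $\gamma Z$ at each of its continuity points.
\end{proof}

\section{Concluding remarks}
Once (\ref{rep}) and Lemma \ref{clock} are available, continuity of the Brownian path does the work of the functional central limit theorem, and its sublinear growth does the work of the tightness bound. We did not need consistency of the MLE, or its description by a convex minorant or a max-min formula.

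The argument also proves the current status theorem quoted in \cite{GJ25}. Suppose the inspection times have a continuous distribution function $G$ with derivative $g(t_0)>0$ at $t_0$. Then $l/n\to G(t_0)\in(0,1)$, and Lemma \ref{clock} holds with $G(y_k)-G(t_0)$ in place of $y_k-t_0$. In the proof of Lemma \ref{path} we get $(y_k-t_0)/h\to u/g(t_0)$, and the only effect is that $f$ becomes $f_0(t_0)/g(t_0)$.

If $F_0(1)<1$, a factor of (\ref{lik}) can involve two unknown values of $F$, and the reduction to (\ref{L}) fails. We make no claim about that case, which is the subject of Conjecture 5.1 in \cite{GJ25}.

\section{Appendix}
The following facts about Brownian motion are classical.

\subsection{Exit times and growth}
For $q\in[0,1]$, let $T$ be the first time $s\ge0$ at which $W(s)\in\{-hq,\,h(1-q)\}$, so that $T=0$ if $q$ is $0$ or $1$. Then, for an absolute constant $K$,
\begin{equation}\label{exit}
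\P\{W(T)=h(1-q)\}=q,\qquad \E T=h^2q(1-q),\qquad \E T^2\le Kh^4 .
\end{equation}
Indeed, $T$ is at most the exit time from $(-h,h)$. The latter is distributed as $h^2T^*$, where $T^*$ is the exit time from $(-1,1)$. Since $\P\{T^*>j\}\le\P\{|W(1)|<2\}^j$ for $j=1,2,\dots$, we can take $K=\E(T^*)^2<\infty$. The two equalities follow by optional stopping of the martingales $W(s)$ and $W(s)^2-s$.

The strong law for Brownian motion says that $W(s)/s\to0$ almost surely as $|s|\to\infty$. With continuity of the paths, this gives
\begin{equation}\label{growth}
\max_{|s|\le t}|W(s)|=o(t),\qquad t\to\infty,\quad\text{almost surely.}
\end{equation}

\subsection{Uniqueness of the minimizer}
That (\ref{Z}) is well defined is implicit in the statement of the theorem; see Lemma 2.6 in \cite{KP90}. We include a standard argument for completeness. By (\ref{growth}), the function $t\mapsto W(t)+(t-a)^2$ attains its minimum for every $a\in\R$. Let $I_a$ be the smallest interval containing its minimizers. If $a<b$, and $s$ and $t$ are minimizers for $a$ and $b$ respectively, then adding the two inequalities that compare $s$ with $t$ gives $(b-a)(t-s)\ge0$. So the $I_a$ have disjoint interiors, and for each path only countably many have positive length. By stationarity of the increments of $W$, the probability that $I_a$ has positive length does not depend on $a$. Integrating over $a\in[0,1]$ shows that it is zero. Finally, $Z$ is symmetric, because $t\mapsto W(-t)$ has the same law as $W$.

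\end{document}
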